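# Global approximation of robust Stackelberg equilibria in bounded monotone games with arbitrarily many followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of robust Stackelberg equilibria in additively coupled games, in which a leader and $N$ budget-constrained followers share $K$ dimensions. We assume bounded actions, observation errors and derivatives, and a bounded total cross gain at each receiver. We also assume a monotonicity condition on the followers' game, which follows from a quantitative $P$-matrix condition. When only the followers' observations are uncertain, we give a deterministic algorithm that comes within $\eta$ per dimension of the leader's global optimum. Its running time is a fixed polynomial in $N$ and $K$, times a factor that depends only on $\eta$ and the assumed bounds. When the leader is also uncertain about its gains to the followers, such an algorithm exists if the errors have a bounded number of sources. It also exists if every link has its own error, provided that the followers have strongly concave utilities and do not affect each other, and the leader's utility is convex in its interference. Without such a restriction the problem is NP-hard for a fixed $\eta$, even in power control over three subchannels.

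## I. Introduction

In a Stackelberg model of a shared medium, an informed user, the leader, commits to an allocation over $K$ dimensions. The $N$ uninformed users, the followers, then settle into an equilibrium. The leader benefits from its information only if it can find a good commitment. This is a nonconvex, nonsmooth problem in $K$ variables, and every follower's budget couples all of them.

Su and van der Schaar [2] posed this problem for water-filling followers. They noted that exhaustive search is exponential in $K$, and that the time-sharing property behind centralized spectrum optimization [3], [4] is not guaranteed. They therefore proposed a dual heuristic. Local methods for general Stackelberg games, such as [5], seek stationary points.

Global algorithms are known in related models where the interaction has few parameters. Examples are Stackelberg scheduling on parallel links [6], pure commitments in singleton congestion games with a fixed number of classes [7], and equilibrium selection in aggregative games of fixed dimension [8]. The corresponding approach here is a grid search over the followers' multipliers, whose cost is exponential in $N$.

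The closest work is that of Parsaeefard, van der Schaar and Sharafat [1], who introduced the robust Stackelberg equilibrium (RSE) of these games. In their case 1, the followers guard against errors in their observations. In their case 2, the leader also guards against errors in its gains to the followers. They address the resulting computational burden by expanding around the nominal equilibrium, which must itself be known. Four questions remain: 1) Can the leader approach its global optimum without a search exponential in $K$ or $N$? 2) Do noisy observations make this harder? 3) Does the leader's own uncertainty make it harder? 4) What can be computed when there are several leaders?

We address these questions under the boundedness and monotonicity assumptions A1–A3 below, with an additive error $\eta$ per dimension.

- Case 1 has a polynomial-time approximation scheme for arbitrary $N$ and $K$ (Proposition 2). The followers may all differ, and the leader's utility need not be concave.
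- Case 2 has such a scheme if the errors have boundedly many sources. With a separate error on every link, it has one for non-interacting, strongly concave followers and a leader whose utility is convex in the interference (Proposition 3).
- In general, case 2 is NP-hard at a fixed accuracy. In case 1 the dependence on $1/\eta$ cannot be polynomial unless P = NP (Proposition 4).
- With boundedly many leaders and error sources, both cooperation and competition among leaders can be approximated (Proposition 5).

To our knowledge, no global guarantee in time polynomial in $N$ and $K$ was known for this model, even without uncertainty.

The algorithms rest on a structural result (Proposition 1). Up to error $\eta$, the bi-level problem splits into boundedly many separable problems with boundedly many constraints, whatever $N$ and $K$ are. The proof runs a bounded number of price updates for the followers, and shows that each update depends on the leader's action essentially through a few averages. It uses the regret bound of online gradient ascent [10] and a low-rank argument of the kind used for dense instances [11], [12]. The final rounding is the usual Shapley–Folkman step [13].

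Section II gives the system model and Section III the uncertain parameters. Section IV treats the two cases. Section V applies the results to power control and gives the lower bounds. Section VI treats several leaders, and Section VII concludes.

## II. System setup

### A. Network model

The users are the followers $\mathcal N_f=\{1,\dots,N\}$ and a set $\mathcal N_l$ of $L$ leaders. A single leader has index $0$. User $n$ chooses an action in
$$\mathcal A_n=\Big\{\mathbf a_n:\ 0\le a_n^k\le a_{n,k}^{\max},\ \sum_{k=1}^K a_n^k\le P_n\Big\},$$
where $0\le a_{n,k}^{\max}\le1$ and $0\le P_n\le K$. Positive lower limits can be removed by a shift. The utility of user $n$ is $\sum_k v_n^k(a_n^k,f_n^k)$, where
$$f_n^k=y_n^k+\sum_{m\ne n}x_{nm}^ka_m^k,\qquad x_{nm}^k\ge0,$$
is the aggregate impact of the other users. Put $\bar x_{nm}=\max_kx_{nm}^k$. We assume the following for some $\Lambda\ge1$.

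**A1)** $\sum_{m\ne n}\bar x_{nm}\le\Lambda$ for every user $n$.

**A2)** For a follower, $v_n^k(a,f)$ is twice continuously differentiable, concave in $a$ and convex in $f$. Its first and second partial derivatives are at most $\Lambda$ in absolute value. For a leader, $|v_l^k|\le\Lambda$, and $v_l^k$ is $\Lambda$-Lipschitz in each argument.

A2 is required only on the range of arguments allowed by the per-dimension limits, including the errors of Section III.

### B. Game formulation

The leaders move first, and the followers then play a Nash equilibrium. We measure leader $l$ by its utility per dimension,
$$\omega_l=\frac1K\sum_kv_l^k(a_l^k,f_l^k).$$
Running times count arithmetic operations, including square roots and rounding, and evaluations of the utilities and of the followers' first derivatives.

## III. Uncertain parameters

### A. Noisy observation

As in [1], [9], follower $n$ solves
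$$\max_{\mathbf a_n\in\mathcal A_n}\ \min_{\boldsymbol\Delta_n\in\Re_n}\ \sum_kv_n^k(a_n^k,f_n^k+\Delta_n^k). \tag{1}$$
We take
$$\Re_n=\{\boldsymbol\Delta\in[0,\Delta_n^{\max}]^K:\ \|\boldsymbol\Delta\|_2\le\varepsilon_n\},$$
with $0\le\Delta_n^{\max}\le1$ and any $\varepsilon_n\in[0,\sqrt K]$. A follower with $\Delta_n^{\max}=0$ is *nominal*.

In [1] the region is the plain ball, and only nonnegative errors matter because the utilities decrease in $f$. The cap $\Delta_n^{\max}$ is our addition. It keeps the observations in a bounded range, and it is vacuous if $\varepsilon_n\le\Delta_n^{\max}$.

### B. Incomplete information set

The true gain from leader $l$ to follower $n$ is
$$\tilde x_{nl}^k=x_{nl}^k+\sum_{j=1}^JB_{nlj}^ku_j^k,\qquad \mathbf u_j\in\mathcal U_j=\{\mathbf u\in[-1,1]^K:\|\mathbf u\|_2\le r_j\}.$$
The coefficients are known and satisfy $\sum_j|B_{nlj}^k|\le x_{nl}^k$, so the gains stay nonnegative. We call $\mathbf u_1,\dots,\mathbf u_J$ the *error sources*. Each is a $K$-dimensional vector and may affect all followers.

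The region of radius $\delta_{nl}$ in [1] corresponds to one source for that link, with $B^k_{nlj}=\delta_{nl}$. The choice $r_j=\sqrt K$ gives the spectral norm, and $r_j=1$ gives the Frobenius norm.

An *input* $\boldsymbol\xi$ consists of $d=L+J$ *blocks*, namely feasible vectors $\mathbf a_l$ and $\mathbf u_j$. Its entry in dimension $k$ is $\xi^k\in[-1,1]^d$. By A1, changing each coordinate of $\xi^k$ by at most $h$ changes a follower's $f_n^k$ by at most $3\Lambda h$.

### C. Monotonicity of the followers' game

In one dimension, write $z_n=(a_n,\Delta_n)$ and $z=(z_n)_{n\in\mathcal N_f}$. Define
$$M_n^k(z;\xi)=\big(-\partial_av_n^k,\ \partial_fv_n^k\big)(a_n,f_n^k+\Delta_n),\qquad F_l^k(z)=\sum_{n\in\mathcal N_f}x_{ln}^ka_n .$$
For weights $w_n>0$ with $\sum_nw_n=1$, let $\langle z,z'\rangle=\sum_nw_n\,z_n\cdot z_n'$ on $\mathbb R^{2N}$.

**A3)** Weights $w_n$ and a constant $\kappa\ge1$ are known such that
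$$\big(F_l^k(z)-F_l^k(z')\big)^2\le\kappa\,\big\langle M^k(z;\xi)-M^k(z';\xi),\,z-z'\big\rangle$$
for all $k$, all leaders $l$, and all $\xi,z,z'$ within the per-dimension limits.

**Remark 1:** The function $\omega_l(\boldsymbol\xi)$ is well defined. The inner minimum in (1) is jointly continuous and concave in $\mathbf a_n$, so the followers have an equilibrium. By the minimax theorem, each equilibrium action extends to a saddle point of (1). For two such equilibria $z,z'$, adding the first-order conditions gives
$$\sum_k\langle M^k(z^k;\xi^k)-M^k(z'^k;\xi^k),z^k-z'^k\rangle\le0.$$
By A3, both have the same impact on every leader.

To relate A3 to the condition in [1], put
$$\alpha_n=\min_k\inf(-\partial_{aa}v_n^k),\qquad \beta_n^k=\sup|\partial_{af}v_n^k|,\qquad \gamma_n^k=\sup\partial_{ff}v_n^k,$$
except that $\gamma_n^k=0$ for a nominal follower. Define the $N\times N$ matrix
$$\widetilde\Upsilon_{nn}=\alpha_n,\qquad \widetilde\Upsilon_{nm}=-\max_k\,x_{nm}^k\sqrt{(\beta_n^k)^2+\alpha_n\gamma_n^k/2}\quad(m\ne n).$$
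For nominal followers this is the matrix $\Upsilon$ of [1].

**Lemma 1:** Assume A1 and A2. Suppose that all $\alpha_n\ge1/\Lambda$ and that $\widetilde\Upsilon$ is a $P$-matrix. Put $S=I-\operatorname{diag}(\alpha)^{-1}\widetilde\Upsilon$ and $\chi=\|(I-S)^{-1}\|_\infty$. Then A3 holds with $\kappa=2\Lambda(L\Lambda+1)^2\chi^2$ and with weights computable from $\widetilde\Upsilon$ and the gains.

*Proof:* See Appendix A.

If the row sums of $S$ are at most $c<1$, then $\chi\le1/(1-c)$ for every $N$.

## IV. Robust Stackelberg equilibrium

For one leader, the two cases of [1] are
$$\text{Case 1 }(J=0):\ \ \sup_{\mathbf a_0}\omega_0(\mathbf a_0),\qquad\quad \text{Case 2}:\ \ \sup_{\mathbf a_0}\ \inf_{\mathbf u_1,\dots,\mathbf u_J}\omega_0(\mathbf a_0,\mathbf u).$$
An *$\eta$-RSE* is an action in $\mathcal A_0$ whose objective is within $\eta$ of the supremum. The leader's budget holds exactly, and the followers play an exact equilibrium.

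### A. Decoupling the dimensions

For a grid step $h$, let $\hat{\boldsymbol\xi}$ be the input obtained by rounding every coordinate toward zero to a multiple of $h$. Rounding preserves feasibility. Let $\Xi^k$ be the set of grid values allowed in dimension $k$, so that $|\Xi^k|\le q=(2/h+1)^d$. A *table* $\varphi$ assigns a value $\varphi^k(\xi)$ to each $k$ and $\xi\in\Xi^k$. Its average is
$$\bar\varphi(\boldsymbol\xi)=\frac1K\sum_k\varphi^k(\hat\xi^k).$$

**Proposition 1:** Assume A1–A3 and let $0<\eta\le1$. For some $\Gamma=(2\Lambda\kappa/\eta)^{O(d)}$, one can compute in time $2^\Gamma K\operatorname{poly}(N)$ a dyadic step $h\ge1/\Gamma$, a tolerance $\rho\ge1/\Gamma$, and at most $2^\Gamma$ *cells*. A cell consists of

- at most $\Gamma$ tables $\varphi_i$ with values in $[-2,2]$, each with a target $b_i$;
- one table $g_l$ with values in $[-\Lambda,\Lambda]$ for each leader.

All entries and targets are multiples of $\rho$, and $1/\rho$ is an integer. The cells have two properties.

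1) For every input $\boldsymbol\xi$, some cell satisfies $|\bar\varphi_i(\boldsymbol\xi)-b_i|\le\rho$ for all $i$.

2) If a cell and an input satisfy $|\bar\varphi_i(\boldsymbol\xi)-b_i|\le2\rho$ for all $i$, then $|\omega_l(\boldsymbol\xi)-\bar g_l(\boldsymbol\xi)|\le\eta$ for every leader $l$.

*Proof:* See Appendix B.

The followers impose $2N$ coupling constraints, one budget and one uncertainty radius each. This number may far exceed $K$, in which case a direct Shapley–Folkman bound gives nothing. Proposition 1 replaces these constraints, in each cell, by at most $\Gamma$ others.

### B. Analysis of RSE for case 1

Within a cell, the leader maximizes a separable function under a few separable constraints. This gives our main algorithm.

**Proposition 2:** Under A1–A3, an $\eta$-RSE for case 1, and the optimal value to within $\eta$, can be computed deterministically in time
$$2^{\operatorname{poly}(\Lambda\kappa/\eta)}\operatorname{poly}(N,K).$$

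*Proof:* See Appendix C.

The bound does not depend on the radii $\varepsilon_n$, and it includes the nominal game.

### C. Analysis of RSE for case 2

Here the error can move the input from one cell to another, so the cells cannot be solved separately. We use Proposition 1 instead to group the dimensions into boundedly many classes, within which they are almost interchangeable.

**Proposition 3:** Assume A1–A3 and one of the following conditions.

- **C1:** The number $J$ of error sources is bounded by a constant.
- **C2:** Each follower has its own error source, which affects no other follower. The followers do not affect each other, all $\alpha_n\ge1/\Lambda$, and every $v_0^k$ is convex in $f$.

Then an $\eta$-RSE for case 2, and the optimal value to within $\eta$, can be computed deterministically in time $C\operatorname{poly}(N,K)$. The factor $C$ depends only on $\eta,\Lambda,\kappa$ and, under C1, on $J$.

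*Proof:* See Appendix D.

In particular, C1 covers case 2 with any fixed number of followers.

## V. Illustrative example

### A. Power control

In power control, $v_n^k=\log(1+H_{nn}^ka/f)$, $x_{nm}^k=H_{nm}^k$ and $y_n^k=\sigma_n^k$. Suppose that A1 holds with a constant $\Lambda_0$, that the noise powers lie in $[1/\Lambda_0,\Lambda_0]$, and that the direct gains are at most $\Lambda_0$. Then A2 holds with $\Lambda=\operatorname{poly}(\Lambda_0)$. We verify A3 in three settings. In the first two, the followers' direct gains are also at least $1/\Lambda_0$.

*R1) Robust followers.* Here $\beta_n^k=H_{nn}^k/(\sigma_n^k)^2$, $\alpha_n\le(H_{nn}^k/\sigma_n^k)^2$ and $\gamma_n^k\le(\sigma_n^k)^{-2}$. Hence $\alpha_n\gamma_n^k\le(\beta_n^k)^2$. Lemma 1 therefore applies if $\Upsilon$, evaluated over the range of noisy observations, remains a $P$-matrix when its off-diagonal entries are multiplied by $\sqrt{3/2}$.

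*R2) Nominal followers.* Replace each follower's utility by $(c-f/H_{nn}^k)a-a^2/2$, where $c=2+\max f/H_{nn}^k$. Both utilities have the same best response, namely water-filling clipped to the peak limits. Now $S_{nm}=\max_kH_{nm}^k/H_{nn}^k$ for $m\neq n$. Lemma 1 applies when $S$ has spectral radius below one, a standard condition for iterative water-filling (cf. [14]).

*R3) An uplink with nominal followers and $J=0$.* All users share one receiver, as in [15], so $x_{nm}^k=H_{mm}^k$ and $\sigma_n^k=\sigma^k$. Let $\bar H_n=\max_kH_{nn}^k>0$. Divide follower $n$'s utility by $\bar H_n$, which preserves A2, and take $w_n$ proportional to $\bar H_n$. Let $Y,Y'$ be the total received powers, including noise, at $z,z'$. Then $Y-Y'=F_l^k(z)-F_l^k(z')$ and
$$\langle M^k(z)-M^k(z'),z-z'\rangle=\frac{(Y-Y')^2}{YY'\sum_{n\in\mathcal N_f}\bar H_n}.$$
Thus A3 holds with $\kappa=\operatorname{poly}(\Lambda_0)$, and no weak-interference condition is needed.

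### B. Limits of approximation

**Proposition 4:** The following hold in power control with one leader and nominal followers. They apply both to finding an $\eta$-RSE and to estimating the optimal value within $\eta$.

1) Unless P = NP, case 1 cannot be solved in time $\operatorname{poly}(N,K,1/\eta)$, even when $\Lambda$ and $\kappa$ are absolute constants.

2) Case 1 is NP-hard for some fixed $\eta>0$ if the leader's sum in A1 may grow linearly in $N$, even for non-interacting followers.

3) Case 2 with unbounded $J$ is NP-hard for some fixed $\eta>0$, even when $K=3$, $\Upsilon$ is a $P$-matrix, and A1–A3 hold with absolute constants.

*Proof:* See Appendix E.

### C. Practical remarks

Proposition 2 and part 3 of Proposition 4 separate the two kinds of uncertainty under the same assumptions A1–A3. Noise in all the followers' observations leaves the problem approximable. Errors in the leader's information about many interacting followers do not.

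The factors $2^\Gamma$ and $C$ are very large, and they grow with the signal-to-noise ratio. The results determine what can be computed in polynomial time, but they do not give a practical implementation.

## VI. Extension to multiple leaders

Cooperating leaders maximize $\inf_{\mathbf u}\sum_l\omega_l$. For competing leaders, let $W_l(\mathbf a)=\inf_{\mathbf u}\omega_l(\mathbf a,\mathbf u)$ and
$$\mathcal G(\mathbf a)=\max_l\Big[\sup_{\mathbf a_l'}W_l(\mathbf a_l',\mathbf a_{-l})-W_l(\mathbf a)\Big].$$
The leaders' pure equilibria are the zeros of $\mathcal G$. We do not assume that one exists.

**Proposition 5:** Assume A1–A3. In time $C(\eta,\Lambda,\kappa,L,J)\operatorname{poly}(N,K)$ one can compute 1) a profile within $\eta$ of the cooperative optimum, and 2) a profile with $\mathcal G\le\inf\mathcal G+\eta$.

*Proof:* See Appendix F.

If a pure equilibrium exists, no leader can gain more than $\eta$ per dimension by any deviation from the second profile.

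## VII. Conclusion

Under A1–A3, the equilibrium of any number of robust followers affects a leader, up to a small error, through boundedly many averages of the input. This yields a global approximation scheme for case 1, for case 2 under C1 or C2, and for boundedly many leaders and error sources. Case 2 in general has no such scheme unless P = NP. The best dependence on $\eta$ remains open.

## References

[1] S. Parsaeefard, M. van der Schaar, and A. R. Sharafat, "Robust Stackelberg game in communication systems," arXiv:1108.5025, 2011.

[2] Y. Su and M. van der Schaar, "A new perspective on multi-user power control games in interference channels," *IEEE Trans. Wireless Commun.*, vol. 8, no. 6, 2009.

[3] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, 2006.

[4] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

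[5] C. Maheshwari, J. Cheng, S. S. Sastry, L. Ratliff, and E. Mazumdar, "Follower agnostic methods for Stackelberg games," arXiv:2302.01421, 2023.

[6] V. S. A. Kumar and M. V. Marathe, "Improved results for Stackelberg scheduling strategies," in *Proc. ICALP*, 2002.

[7] A. Marchesi, M. Castiglioni, and N. Gatti, "Leadership in congestion games: Multiple user classes and non-singleton actions," arXiv:1905.13108, 2019.

[8] R. Cummings, M. Kearns, A. Roth, and Z. S. Wu, "Privacy and truthful equilibrium selection for aggregative games," arXiv:1407.7740, 2014.

[9] S. Parsaeefard, A. R. Sharafat, and M. van der Schaar, "Robust additively coupled games," arXiv:1103.4868, 2011.

[10] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[11] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

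[12] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[13] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, 1976.

[14] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP J. Appl. Signal Process.*, 2006.

[15] L. Lai and H. El Gamal, "The water-filling game in fading multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008.

[16] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.

## Appendix A: Proof of Lemma 1

Fix $k,\xi,z,z'$, and write $\delta$ for differences between $z$ and $z'$. Put $e_n=|\delta a_n|$ and $m_n=\delta M_n^k\cdot\delta z_n$. Then $m_n$ is the average, along the segment from $z'$ to $z$, of
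$$-\partial_{aa}v_n^k\,(\delta a_n)^2-\partial_{af}v_n^k\,\delta a_n\,\delta f_n+\partial_{ff}v_n^k\,(\delta f_n+\delta\Delta_n)\,\delta\Delta_n ,$$
since the two terms in $\delta a_n\delta\Delta_n$ cancel. The last term is at least $-\gamma_n^k(\delta f_n)^2/4$. Also,
$$\beta_n^ke_n|\delta f_n|\le\frac{\alpha_ne_n^2}{2}+\frac{(\beta_n^k\delta f_n)^2}{2\alpha_n}.$$
Since $|\delta f_n|\le\sum_{m\in\mathcal N_f\setminus\{n\}}x_{nm}^ke_m$, we obtain
$$m_n\ge\frac{\alpha_n}2\big(e_n^2-(Se)_n^2\big). \tag{2}$$

A $P$-matrix with nonpositive off-diagonal entries is a nonsingular $M$-matrix, so $(I-S)^{-1}=\sum_{i\ge0}S^i$. Let $t=(I-S)^{-1}\mathbf 1$. Then $1\le t_n\le\chi$ and $St\le t$. Put $s_n=e_n^2/t_n$. Cauchy–Schwarz gives $(Se)_n^2\le t_n(Ss)_n$, so (2) implies
$$\big((I-S)s\big)_n\le\frac{2m_n}{\alpha_nt_n}.$$

Let $p_n=1/N+\max_l\bar x_{ln}$ and $\psi^{\mathsf T}=p^{\mathsf T}(I-S)^{-1}$. The vector $\psi$ is positive, and
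$$(\delta F_l^k)^2\le(p^{\mathsf T}e)^2\le(p^{\mathsf T}t)(p^{\mathsf T}s)\le2(p^{\mathsf T}t)\sum_n\frac{\psi_n}{\alpha_nt_n}m_n .$$
Take $w_n$ proportional to $\psi_n/(\alpha_nt_n)$. These numbers sum to at most $\Lambda\sum_n\psi_n=\Lambda p^{\mathsf T}t$. Finally, $p^{\mathsf T}t\le(L\Lambda+1)\chi$. ∎

## Appendix B: Proof of Proposition 1

**Lemma 2:** Let $c$ be a table of vectors of norm at most $\sqrt2$ in a Euclidean space, and let $1/\tau$ be a positive integer. Put $r=2q/\tau^2$ and $\rho=\tau/r$. One can compute at most $r$ orthonormal vectors $e_i$ with the following property. Let $\varphi_i$ be the table $\langle e_i,c\rangle$, rounded toward zero to multiples of $\rho$. If $|\bar\varphi_i(\boldsymbol\xi)-b_i|\le2\rho$ for all $i$, then
$$\Big\|\bar c(\boldsymbol\xi)-\sum_ib_ie_i\Big\|\le4\tau .$$

*Proof:* Let $Q(e)=K^{-1}\sum_k\sum_{\xi\in\Xi^k}\langle e,c^k(\xi)\rangle^2$. Choose orthonormal vectors with $Q(e_i)>\tau^2$ for as long as possible. Each step is carried out by completing squares in the form $Q-\tau^2\|\cdot\|^2$ on the remaining subspace. Bessel's inequality gives $\sum_iQ(e_i)\le2q$, so there are at most $r$ steps.

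For a unit vector $e$ orthogonal to all the $e_i$, Jensen's inequality gives $\langle e,\bar c(\boldsymbol\xi)\rangle^2\le Q(e)\le\tau^2$. Moreover, $|\langle e_i,\bar c(\boldsymbol\xi)\rangle-b_i|\le3\rho$. The distance is therefore at most $\tau+3\rho\sqrt r\le4\tau$. ∎

Set
$$\nu=\frac1{\lceil25\kappa\Lambda^3/\eta^2\rceil},\qquad D=\frac\Lambda\nu,\qquad\tau=\nu^2,\qquad T=\tau^{-2}.$$
Let $h$ be the largest power of two not exceeding $\nu/(3\Lambda)$, and take $r,\rho$ from Lemma 2. Norms on $\mathbb R^{2N}$ use the weights $w_n$.

*1) The priced game in one dimension.* Call follower $n$ *small* if $\varepsilon_n<\nu\sqrt K$. Let $Z^k$ be the box of all $z$ within the limits of dimension $k$ that have $\Delta_n=0$ for every small follower. For prices $\theta=(\mu_n,\lambda_n)_n\in\Theta=[0,D]^{2N}$, define
$$c_n(z)=\big(a_n-P_n/K,\ \Delta_n^2-\varepsilon_n^2/K\big),\qquad G_{\theta,n}(z)=(\mu_n,\,2\lambda_n\Delta_n).$$
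Then $\|c(z)\|\le\sqrt2$. Call $z\in Z^k$ an *$s$-solution* for $(k,\xi,\theta)$ if
$$\langle M^k(z;\xi)+G_\theta(z),z-z'\rangle\le s\qquad\text{for all }z'\in Z^k. \tag{3}$$

A $\nu$-solution can be computed in time $\operatorname{poly}(N,D)$. Indeed, after the weights are absorbed, the operator in (3) is monotone by A3. It is bounded and Lipschitz in the ordinary Euclidean norm, with a constant $\ell=\operatorname{poly}(N,D)$. Add $\sigma z$ to it, where $\sigma=\nu/(4N)$. The exact solution for the new operator is a $\nu/2$-solution of (3). The projection iteration with step $\sigma/(\ell+\sigma)^2$ converges to it with contraction factor $(1-\sigma^2/(\ell+\sigma)^2)^{1/2}$, so polynomially many iterations suffice.

Convexity gives $\langle\theta,c(z)-c(z')\rangle\le\langle G_\theta(z),z-z'\rangle$. Suppose that $z$ is an $s$-solution at $\theta$ and $z'$ is an $s'$-solution at $\theta'$, for the same $k$ and $\xi$. Adding their inequalities and using A3 yields
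$$\big(F_l^k(z)-F_l^k(z')\big)^2\le\kappa\big[s+s'+\langle\theta'-\theta,\,c(z)-c(z')\rangle\big]. \tag{4}$$

*2) The cells.* Build a tree of depth $T$ whose nodes carry prices, with $\theta=0$ at the root. At an internal node with prices $\theta$, compute a $\nu$-solution $z_\theta^k(\xi)$ for every $k$ and $\xi\in\Xi^k$. Apply Lemma 2 to the table $c(z_\theta^k(\xi))$. For each vector $b$ with coordinates in $\rho\mathbb Z$ and $\sum_ib_i^2\le4$, create a child with prices
$$\operatorname{Proj}_\Theta\Big(\theta+D\tau\sum_ib_ie_i\Big).$$

Each path from the root to a leaf is a cell. Its tables and targets are those of the $T$ steps along the path. Let $\theta^1,\dots,\theta^T$ be the prices at its internal nodes. For a grid value $\xi$ with leaders' actions $(a_l)_l$, let $g_l^k(\xi)$ be
$$\frac1T\sum_{t=1}^Tv_l^k\Big(a_l,\ y_l^k+\sum_{l'\in\mathcal N_l\setminus\{l\}}x_{ll'}^ka_{l'}+F_l^k\big(z_{\theta^t}^k(\xi)\big)\Big),$$
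rounded toward zero to a multiple of $\rho$.

A cell has at most $rT$ tables $\varphi_i$, and there are at most $(4/\rho+1)^{rT}$ cells. This gives the stated sizes and running time.

For part 1, note that at any node $\sum_i\bar\varphi_i(\boldsymbol\xi)^2\le2$. Rounding these averages toward zero therefore selects a child. Repeating this from the root gives the required cell.

*3) The true equilibrium.* Fix an input $\boldsymbol\xi$ and an equilibrium with saddle-point errors. Let $\mu_n^*$ be the multiplier of follower $n$'s budget. We may assume $\mu_n^*\le\Lambda$: a larger multiplier forces $\mathbf a_n=0$, and then $\Lambda$ is also a multiplier.

If $n$ is not small, its ball constraint $\sum_k(\Delta_n^k)^2\le\varepsilon_n^2$ has a multiplier $\lambda_n^*$ by Slater's condition. If $\lambda_n^*>0$, the constraint is tight, so some $\Delta_n^k\ge\nu$. In that dimension $\partial_fv_n^k+2\lambda_n^*\Delta_n^k\le0$, whence $\lambda_n^*\le D$. For small followers put $\lambda_n^*=0$. Thus $\theta^*\in\Theta$.

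Let $z_*^k\in Z^k$ be the equilibrium in dimension $k$, with the small followers' errors replaced by zero. Put $\bar c_*=K^{-1}\sum_kc(z_*^k)$. Feasibility and complementary slackness give
$$\bar c_*\le0,\qquad\langle\theta^*,\bar c_*\rangle=0. \tag{5}$$

Rounding the input and removing those errors changes follower $n$'s observation by at most $\nu+\Delta_n^k\mathbf 1_{\{n\text{ small}\}}$. Each coordinate of $M_n^k$ changes by at most $\Lambda$ times this amount. The sides of $Z^k$ have length at most one. By the optimality conditions, $z_*^k$ is therefore an $s_k$-solution for $(k,\hat\xi^k,\theta^*)$, where
$$s_k=2\Lambda\sum_nw_n\big(\nu+\Delta_n^k\mathbf 1_{\{n\text{ small}\}}\big).$$
A small follower has $K^{-1}\sum_k\Delta_n^k\le\varepsilon_n/\sqrt K<\nu$. Hence $K^{-1}\sum_ks_k\le4\Lambda\nu$.

*4) Accuracy.* Suppose that $\boldsymbol\xi$ meets the targets of a cell within $2\rho$. At step $t$ of its path, let
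$$\bar c_t=\frac1K\sum_kc\big(z_{\theta^t}^k(\hat\xi^k)\big),\qquad\tilde c_t=\sum_ib_ie_i .$$
Then $\|\tilde c_t\|\le2$, and $\|\bar c_t-\tilde c_t\|\le4\tau$ by Lemma 2. Since projection is nonexpansive,
$$\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-2D\tau\langle\theta^*-\theta^t,\tilde c_t\rangle+4D^2\tau^2 .$$
The diameter of $\Theta$ is $\sqrt2D$, and $T\tau^2=1$. Summing over $t$ gives $T^{-1}\sum_t\langle\theta^*-\theta^t,\tilde c_t\rangle\le3D\tau$. Consequently,
$$\frac1T\sum_t\langle\theta^*-\theta^t,\bar c_t\rangle\le(3+4\sqrt2)D\tau\le9\Lambda\nu. \tag{6}$$

Apply (4) to $z_{\theta^t}^k(\hat\xi^k)$ and $z_*^k$, and average over $k$ and $t$. By (5), $\langle\theta^*-\theta^t,-\bar c_*\rangle\le0$. Together with (6), this gives
$$\frac1{TK}\sum_{t,k}\Big(F_l^k\big(z_{\theta^t}^k(\hat\xi^k)\big)-F_l^k(z_*^k)\Big)^2\le\kappa(\nu+4\Lambda\nu+9\Lambda\nu)\le14\kappa\Lambda\nu .$$
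By A2 and Cauchy–Schwarz,
$$|\omega_l(\boldsymbol\xi)-\bar g_l(\boldsymbol\xi)|\le\Lambda(h+\Lambda h)+\Lambda\sqrt{14\kappa\Lambda\nu}+\rho\le\Big(\frac1{25}+\frac{\sqrt{14}}5+\frac1{25}\Big)\eta<\eta .$$
This proves part 2. ∎

## Appendix C: Proof of Proposition 2

Apply Proposition 1 with $d=1$. Put $R=2\Gamma+1$ and $K_0=R\max(4/\rho,\,2\Lambda/\eta)$. For each cell, consider maximizing $\bar g_0$ over grid actions, subject to the budget and to $|\bar\varphi_i-b_i|\le\rho$ for all $i$. If $K<K_0$, solve this problem by enumeration.

Otherwise, relax the choice in each dimension to a probability vector on $\Xi^k$. The result is a linear program with $K$ equations and at most $R$ inequalities besides nonnegativity. Its data are rational, because $P_0$ can be rounded down to a multiple of $h$.

If the program is feasible, compute an optimal vertex. It has at most $K+R$ positive variables, so at most $R$ dimensions are fractional. Set the action to zero in those dimensions. The budget still holds. Each $\bar\varphi_i$ changes by at most $4R/K\le\rho$, and $\bar g_0$ by at most $2\Lambda R/K\le\eta$.

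Return the candidate with the largest $\bar g_0$ over all cells. By Proposition 1, the rounding of any $\mathbf a_0\in\mathcal A_0$ is feasible for some cell, and that cell's candidate has $\bar g_0\ge\omega_0(\mathbf a_0)-2\eta$. Every candidate's true utility is within $\eta$ of its $\bar g_0$. The output is thus a $3\eta$-RSE, and its $\bar g_0$ is within $2\eta$ of the optimum. Replace $\eta$ by $\eta/3$. ∎

## Appendix D: Proof of Proposition 3

A *template* consists of a dyadic step $h$, a number $\zeta>0$, and a partition of the dimensions into classes on which $\Xi^k$ is constant. Two tuples of blocks $\boldsymbol\xi,\boldsymbol\xi'$ are *alike* if $\hat{\boldsymbol\xi}'$ differs in at most $\zeta K$ dimensions from some class-preserving permutation of $\hat{\boldsymbol\xi}$. This relation is symmetric.

Call a function $W$ of boundedly many blocks *tame* if, for every $\eta>0$, two tasks can be done in time $C\operatorname{poly}(N,K)$:

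- evaluate $W$ within $\eta$ at any argument;
- compute a template for which alike arguments have values within $\eta$, with $1/h$, $1/\zeta$ and the number of classes all at most $C$.

Here $C$ depends only on $\eta$, the constants in the assumptions, and the number of blocks.

Refining the grid or the partition, or reducing $\zeta$, preserves the required property. By taking common refinements, sums, bounded multiples and maxima of boundedly many tame functions are tame.

**Lemma 3:**

a) For bounded $d$, each $\omega_l$ is tame.

b) The supremum or infimum of a tame function over one block is tame. An $\eta$-optimal value of that block can be found in time $C\operatorname{poly}(N,K)$.

c) A convex combination of up to $N$ functions of the same blocks is tame, if they are bounded by $\Lambda$ and tame with common constants.

*Proof:* a) Apply Proposition 1. Put two dimensions in one class if their sets $\Xi^k$ and all tables of all cells agree there. The entries are bounded multiples of $\rho$, so the number of classes is bounded. Take $\zeta=\min(\rho/4,\,\eta/(2\Lambda))$.

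Between alike inputs, each $\bar\varphi_i$ changes by at most $\rho$, and each $\bar g_l$ by at most $\eta$. Proposition 1 then shows that their utilities differ by at most $3\eta$. It also evaluates $\omega_l$ within $\eta$. Now rescale $\eta$.

b) Take a template for $W(\boldsymbol\xi,\mathbf x)$ with $m$ classes, where $\mathbf x$ is the block to be optimized. Let $\boldsymbol\xi,\boldsymbol\xi'$ be alike through a permutation $\pi$. For every feasible $\mathbf x$, the vector $\pi\hat{\mathbf x}$ is feasible, and $(\boldsymbol\xi,\mathbf x)$ and $(\boldsymbol\xi',\pi\hat{\mathbf x})$ are alike. By symmetry, the two suprema differ by at most $\eta$, and so do the two infima.

To optimize at a given $\boldsymbol\xi$, split the classes according to $\hat\xi^k$ into at most $mq$ parts. Describe a grid vector $\mathbf x$ by the number of occurrences of each nonzero value in each part. There are at most $mq^2$ such counts, and they determine feasibility. Let $n_0=\lceil\zeta K/(mq^2)\rceil$. List one vector for each feasible choice of counts that are all multiples of $n_0$. The list has at most $(1+mq^2/\zeta)^{mq^2}$ members.

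For any feasible $\mathbf x$, round the counts of $\hat{\mathbf x}$ down to multiples of $n_0$ by replacing entries with zero. This preserves feasibility and changes at most $mq^2(n_0-1)\le\zeta K$ entries. Hence $(\boldsymbol\xi,\mathbf x)$ is alike to $(\boldsymbol\xi,\mathbf x')$ for some listed $\mathbf x'$. Evaluating $W$ on the list gives the optimum within $2\eta$ and a $3\eta$-optimal block. Now rescale $\eta$.

c) Let $W=\sum_np_nW_n$ with $p_n>0$. Take templates of accuracy $\eta$ for the $W_n$, with common $h$ and $\zeta$ and at most $m$ classes each. Let $c_n^k(\xi)\in\mathbb R^{mq}$ be the coordinate vector that records $\xi$ and the class of $k$ in the $n$th template. Its average $\bar c_n$ is a histogram. Inputs whose histograms are within $\zeta$ in $\ell_1$ are alike for $W_n$, as one sees by matching equal values within each class.

Stack the $c_n$, with squared norm $\sum_np_n\|c_n\|_2^2$, and apply Lemma 2 with a parameter $\tau$. Form a new template with step $h$ and fraction $\rho/4$ by grouping the dimensions on which $\Xi^k$ and the resulting tables agree. For inputs alike in this template, the table averages differ by at most $\rho$. Lemma 2, applied to both inputs with the same targets, gives
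$$\sum_np_n\|\bar c_n(\boldsymbol\xi)-\bar c_n(\boldsymbol\xi')\|_2^2\le64\tau^2 .$$
The indices whose histograms differ by more than $\zeta$ in $\ell_1$ thus have total weight at most $64\tau^2mq/\zeta^2$. Choose $\tau$ to make this at most $\eta/\Lambda$. Then $|W(\boldsymbol\xi)-W(\boldsymbol\xi')|\le3\eta$. The function $W$ is evaluated term by term. Now rescale $\eta$. ∎

Under C1, Proposition 3 follows from part a) and $J+1$ applications of part b).

Assume C2, and discard the followers with $\bar x_{0n}=0$. By strict concavity, follower $n$ has a unique response $\mathbf a_n(\mathbf a_0,\mathbf u_n)$. Let
$$\mathcal B=\{n:\bar x_{0n}>\eta^2/\Lambda^3\}.$$
By A1, $|\mathcal B|\le\Lambda^4/\eta^2$.

For each $n\notin\mathcal B$, enlarge the set of responses attainable at $\mathbf a_0$ to its convex hull. This lowers the leader's worst-case utility by at most $\eta$. To see this, write points of the hulls as expectations of independent random attainable responses. In each dimension, the random impact on the leader has variance at most $\sum_{n\notin\mathcal B}\bar x_{0n}^2\le\eta^2/\Lambda^2$. The expected utility is therefore within $\eta$ of the utility at the mean.

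Define
$$v_*^k(a,p)=\max_F\,[\,pF-v_0^k(a,y_0^k+F)\,],$$
where $F$ ranges over the interval of the followers' possible total impacts. Since $v_0^k$ is convex and $\Lambda$-Lipschitz in $f$,
$$v_0^k(a,y_0^k+F)=\max_{|p|\le\Lambda}\,[\,pF-v_*^k(a,p)\,].$$
For $\mathbf p\in[-\Lambda,\Lambda]^K$, put
$$\Psi_n(\mathbf a_0,\mathbf p,\mathbf u_n)=\frac1K\sum_kp^k\,\frac{x_{0n}^k}{\bar x_{0n}}\,a_n^k(\mathbf a_0,\mathbf u_n).$$
The minimax theorem exchanges the maximum over $\mathbf p$ with the infimum over the convex hulls. The relaxed worst-case utility is thus
$$\inf_{(\mathbf u_n)_{n\in\mathcal B}}\ \max_{\mathbf p}\Big[-\frac1K\sum_kv_*^k(a_0^k,p^k)+\sum_{n\in\mathcal B}\bar x_{0n}\Psi_n+\sum_{n\notin\mathcal B}\bar x_{0n}\inf_{\mathbf u_n}\Psi_n\Big]. \tag{7}$$

Rescale $\mathbf p$ affinely to $[0,1]^K$ and regard it as the action of an auxiliary leader that affects nobody. Then $\Psi_n$ is that leader's utility in a game with the single follower $n$. Lemma 1 gives A3 for this game, with $S=0$. By Lemma 3, the functions $\Psi_n$ and $\inf_{\mathbf u_n}\Psi_n$ are tame with common constants, and part c) shows that the last sum in (7) is tame.

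The first sum is tame as well. Its terms are bounded and Lipschitz, they can be tabulated by grid search, and the dimensions can be grouped by their rounded tables.

By part b), (7) is a tame function of $\mathbf a_0$ and can be maximized within $\eta$. It differs from the case 2 objective by at most $\eta$. Rescaling $\eta$ completes the proof. ∎

## Appendix E: Proof of Proposition 4

We use the following fact [16]. For some $c_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph $G=(V,E)$ within $c_0|E|$.

In both reductions, each follower has unit direct gains and budget one. Its peak limit is one on two subchannels and zero elsewhere. If its impacts on these subchannels are $f$ and $f'$, it puts power
$$(1+f'-f)/2,\quad\text{clipped to }[0,1], \tag{8}$$
on the first.

*Parts 1 and 2.* Take two disjoint copies of $G$. Use one subchannel for each of the $K=2|V|$ vertices, and let $c^*$ be the maximum cut of this union. Choosing opposite sides in the two copies shows that a set of $K/2$ vertices attains $c^*$.

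For each edge $\{i,j\}$, introduce a follower on subchannels $i$ and $j$. It has unit noise, unit gain from the leader, and no gain from other followers. Let $0<\gamma\le1/10$. The leader has unit peak limits, budget $K/2$, direct gain $\gamma^2$, noise $1-3\gamma/2$, and gain $\gamma$ from every follower. By (8),
$$f_0^i=1-t_i,\qquad t_i=\frac\gamma2\sum_{j\sim i}(a_0^i-a_0^j),\qquad|t_i|\le\frac{3\gamma}2 .$$
Use $1/(1-t)=1+t+t^2/(1-t)$ and $s-s^2/2\le\log(1+s)\le s$. They show that $\omega_0$ differs by at most $3\gamma^4$ from
$$\frac{\gamma^2}K\Big[\sum_ia_0^i+\frac\gamma2\sum_{\{i,j\}\text{ an edge}}(a_0^i-a_0^j)^2\Big]. \tag{9}$$
This function is convex, and the vertices of $\mathcal A_0$ are the binary vectors with at most $K/2$ ones. Its maximum is therefore $\gamma^2/2+\gamma^3c^*/(2K)$.

Take $\eta=\gamma^4$. An estimate of the value, or (9) evaluated at an $\eta$-RSE, determines $c^*$ within $14\gamma K$.

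For $\gamma=1/(30K)$, this determines $c^*$ exactly. The leader's sum in A1 is then $3\gamma K/2<1$, and Lemma 1 applies with $S=0$. This proves part 1. A sufficiently small constant $\gamma$ proves part 2.

*Part 3.* There are three subchannels. The followers use subchannels 1 and 2. The leader uses subchannels 1 and 3, with unit peak limits, budget, noise and direct gains. Write $a$ for its power on subchannel 1, and $p$ for a follower's power there. The followers are listed below, with their powers obtained from (8).

| Follower | $f^1$ | $f^2$ | Power on subchannel 1 |
|---|---|---|---|
| $i$, for $i\in V$ | $1+(1+u_i^1)a$ | $2$ | $p_i=1-(1+u_i^1)a/2$ |
| $i'$, for $i\in V$ | $1+p_i$ | $1$ | $p_{i'}=(1-p_i)/2$ |
| $(i,j)$, for each ordered pair of adjacent vertices | $3/2+p_j/2+p_{i'}$ | $1$ | $p_{ij}=(p_i-p_j)^+/4$ |

The uncertain links are those from the leader to the followers $i$. Each has nominal gain one and radius one, in either norm of Section III-B. Only the error on subchannel 1 has any effect, so the $p_i$ range independently over $[1-a,1]$.

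The leader receives each follower $(i,j)$ with gain $1/(2|E|)$. Thus A1 holds with an absolute constant. The matrix $\Upsilon$ is triangular with positive diagonal, $S^3=0$, and the row sums of $S$ are bounded. Lemma 1 gives A3 with an absolute constant.

The impact on the leader is
$$f_0^1=1+\frac1{8|E|}\sum_{\{i,j\}\in E}|p_i-p_j|.$$
By convexity, its maximum is $1+ca$, where $c=\operatorname{maxcut}(G)/(8|E|)\le1/8$. The leader puts its remaining power on subchannel 3. Its worst-case utility is therefore $W(a,c)/3$, where
$$W(a,c)=\log\Big(1+\frac a{1+ca}\Big)+\log(2-a).$$

We have $\partial_{aa}W\le-1/4$. The maximizer $a^*(c)$ lies in $(1/3,1)$ and solves
$$\Phi(a,c):=(1+(1+c)a)(1+ca)+a-2=0.$$
In this range $\partial_c\Phi\ge2/3$ and $0<\partial_a\Phi\le3$. Hence
$$\frac{da^*}{dc}\le-\frac29,\qquad\frac{d}{dc}W(a^*(c),c)=-\frac{(a^*)^2}{2-a^*}\le-\frac1{15}.$$
An $\eta$-RSE lies within $O(\sqrt\eta)$ of $a^*(c)$, so it determines $c$ within $O(\sqrt\eta)$. An estimate of the value determines $c$ within $O(\eta)$. For a sufficiently small fixed $\eta$, either one estimates the maximum cut within $c_0|E|$. ∎

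## Appendix F: Proof of Proposition 5

By Lemma 3a), each $\omega_l$ is tame. The cooperative objective and $\mathcal G$ are obtained from these functions by boundedly many sums, differences, finite maxima, and optimizations over single blocks. Both are therefore tame. Optimize either function over the $L$ action blocks in turn, using Lemma 3b) with accuracy $\eta/L$ at each step. ∎
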